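# Noise Tolerance Takes a Square Root: When Robust Pre-training Is Optimal for Private Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

DPAdapter (Wang et al., 2024) pre-trains a model to tolerate noise in its parameters, and reports that differentially private fine-tuning then works better. We ask how such a checkpoint compares with the *best possible* one. We answer this for linear networks whose head is fine-tuned by DP-SGD on a random combination of the upstream tasks.

With $n$ examples and privacy parameter $\mu$, DP-SGD learns only $O(n\mu)$ directions of the task, whatever the features, loss, batch size or number of epochs. Tolerance to Gaussian weight noise nearly attains this limit: if any checkpoint reaches error $\alpha$ with $n$ examples, the noise-tolerant one reaches $O(\alpha)$ with $O(n/\alpha)$. For task singular values $i^{-a/2}$ with $1<a<2$, it is optimal up to a constant, and at constant $\mu$ it matches the best non-private learner. Weight decay can be polynomially worse, although it is equally good without privacy. For $a>2$, Gaussian tolerance is polynomially suboptimal. Tolerance to worst-case perturbations of the head then closes the gap up to logarithms, for every spectrum.

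## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [1] works best when it starts from a publicly pre-trained model. Wang et al. [2] proposed choosing that model for its *parameter robustness*, the stability of its outputs under weight perturbations. Their experiments show gains over standard pre-training, and an accuracy that first rises and then falls with the perturbation strength.

**Challenges in Comparing Checkpoints.** The analysis in [2] is an upper bound involving a Lipschitz constant taken over all parameter values. That constant is the same for every checkpoint of one architecture. Other theory compares pre-training with no pre-training [3], or assumes a shared low-dimensional subspace [4]. Neither addresses the following question.

> *Is a noise-tolerant checkpoint the best one to hand to DP-SGD?*

An answer needs a lower bound for every checkpoint and every tuning of DP-SGD. Minimax lower bounds do not distinguish checkpoints, and multi-epoch training rules out arguments based on fresh samples.

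**Our Results.** Let the upstream tasks have singular values $s_i$. Gaussian noise tolerance produces features whose variances are proportional to a thresholded $s_i$, the square root of the task variances $s_i^2$. Clipping makes features compete for one unit of norm, so this flatter spectrum helps DP-SGD. We determine when it is flat enough.

**Contributions.**

- *A limit for all checkpoints.* We bound what DP-SGD can learn from arbitrary nonlinear features, with Poisson subsampling and any number of epochs (Theorem 1).
- *Optimality of noise tolerance.* Two noise-tolerance objectives compete with all checkpoints on every task family (Theorems 2 and 3).
- *Separations.* We prove a polynomial advantage over weight decay that is caused by privacy alone, and locate the spectral decay at which Gaussian tolerance stops being optimal (Theorem 4).

**Roadmap.** Sections 2 and 3 give the setting, and Section 4 the general theorems. Section 5 evaluates them on power laws. Sections 6–8 cover limitations, related work and conclusions. All proofs are in Appendix A.

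## 2 Background

### 2.1 Transfer Learning

A *checkpoint* is a feature map $h:\mathbb R^d\to\mathbb R^p$ with $\mathbb E|h(x)|^2<\infty$, chosen without the private data. Fine-tuning learns a head $v$ and predicts $\hat f=\langle v,h\rangle$. For a pre-trained network, $h$ is its last hidden layer.

### 2.2 Differentially Private Machine Learning

At step $t$, DP-SGD includes each of $n$ examples independently with probability $q_t$ and releases

$$Y_t=\sum_{j\in\text{batch}}\frac{g_{jt}}{\max(C_t,|g_{jt}|)}+\sigma_tZ_t,\qquad g_{jt}=\ell'(\langle v_t,h(x_j)\rangle,y_j)\,h(x_j).$$

Here $Z_t$ is standard Gaussian and the loss $\ell$ is arbitrary. Each iterate, and the output, is a linear combination of a public starting point and the earlier $Y_t$. Its scalar coefficients and the schedules $q_t,C_t,\sigma_t$ are fixed in advance. This covers momentum, weight decay and averaging.

We measure privacy by the Rényi accountant at order two [5]:

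$$\mu^2=\sum_t\log\!\big(1+q_t^2(e^{1/\sigma_t^2}-1)\big),\qquad N:=n\mu .$$

Our upper bounds use $q_t=1$. Such runs are $(\epsilon,\delta)$-DP with $\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$.

### 2.3 Parameter Robustness

Wang et al. evaluate robustness by adding Gaussian noise to all weights, and train for it with worst-case perturbations. Noise of standard deviation $\tau$ changes the output of a network $f_\theta$ by $\tau^2\mathcal S(\theta)$ in mean square, to leading order, where

$$\mathcal S(\theta)=\mathbb E\|\partial f_\theta(x)/\partial\theta\|_F^2 .$$

At an exact fit, $\mathcal S$ is proportional to the trace of the Hessian of the squared loss.

## 3 Problem Formulation and Key Observations

### 3.1 Problem Formulation

**Tasks.** The input $x$, which may be the output of a frozen backbone, has $\Sigma=\mathbb Exx^\top\succ0$. The $K$ upstream tasks are the coordinates of $W^*x$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $M^*=W^*\Sigma^{1/2}$, padded with zeros, and put

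$$\operatorname{tail}(u)=\sum_{i>u}s_i^2 .$$

The private task is $f_c(x)=\langle c,W^*x\rangle$ with $c\sim\mathcal N(0,I_K)$. The private data are $n$ i.i.d. inputs with labels $y_j=f_c(x_j)$.

The *error* is $\|\hat f-f_c\|$, in $L^2$ of the input distribution. The *risk* is its median over the task, the sample and the algorithm. Checkpoints and hyperparameters may depend on $W^*$, the input distribution, $n$ and $\mu$.

The upper bounds need one condition, which Gaussians satisfy with $\kappa=3$.

**Assumption 1.** $\mathbb E\langle u,x\rangle^4\le\kappa\,(\mathbb E\langle u,x\rangle^2)^2$ for all $u$.

Unspecified constants may depend on $\kappa$, and in Section 5 on the power-law exponents.

**Pre-training Objectives.** The network is $f_\theta(x)=W_L\cdots W_1x$ with $L\ge2$. Its upstream loss is $\mathcal L=\mathbb E|f_\theta(x)-W^*x|^2$. For $L=2$ write $f_\theta=BAx$. Hidden widths are at least $\operatorname{rank}W^*$ unless specified. We consider global minimizers of three objectives.

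- **Gaussian tolerance (GT):** $\mathcal L+\tau^2\mathcal S$, at any depth. For $L=2$ this is exactly the expected loss under Gaussian weight noise, up to an additive constant.
- **Worst-case head tolerance (HT):** $\mathcal L+\max_{\|E\|_F\le\gamma}\mathbb E|EAx|^2+\mathbb E|B(\tau Z)x|^2$, with hidden width $k$ and $Z$ a standard Gaussian matrix. The head is perturbed adversarially and the first layer randomly.
- **Weight decay (WD):** $\mathcal L+\omega(\|A\|_F^2+\|B\|_F^2)$.

### 3.2 Key Observations

Write $G^2=\mathbb E|h(x)|^2$. The *feature variances* $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathbb Ehh^\top$.

**Lemma 1.**

(a) Every GT minimizer has, for some threshold $\zeta>0$,
$$\lambda_i\propto(s_i-\zeta)_+,\qquad \mathcal L=\sum_i\min(s_i,\zeta)^2,\qquad \|W_L\|_F\,G=\sum_i(s_i-\zeta)_+ .$$
Every $\zeta\in(0,s_1)$ arises from some $\tau$.

(b) Suppose $s_k>0$ and $0<\gamma^2\tau^2\operatorname{tr}\Sigma<\sum_{i\le k}s_i^2$. Then every HT minimizer has $k$ equal positive feature variances, and some head attains upstream loss $\operatorname{tail}(k)$ on its features.

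(c) Suppose $\Sigma$ and $W^*$ are diagonal with positive diagonal entries. Then every WD minimizer has feature variances $(W^*_{ii}\Sigma_{ii}-\omega)_+$.

Part (a) rests on the known link between flatness and the nuclear norm [6, 7, 8]. Its feature spectrum does not depend on the depth or on how the inputs are parametrized. The spectrum in (c) does depend on the parametrization.

## 4 Optimal Checkpoints

### 4.1 Intuition

A clipped gradient is a multiple, of size at most one, of the normalized feature vector. The second-moment matrix of these vectors has trace at most one, so its eigenvalues after the first $k$ are below $1/k$. We give the learner its top $k$ directions for free. All other directions together carry only $O(N^2/k)$ nats about the task. The two terms balance at $k\asymp N$.

### 4.2 Theoretical Analyses

Let $\tilde h_j=h(x_j)/|h(x_j)|$, with $0/0=0$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\frac1n\sum_j\tilde h_j\tilde h_j^\top$, padded with zeros.

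**Theorem 1 (Limit for every checkpoint).** Fix any checkpoint, any run of DP-SGD and any integer $k\ge0$. Conditionally on the inputs, with probability at least $0.9$,

$$\|\hat f-f_c\|^2\ge\tfrac14\operatorname{tail}\big(k+25N^2\hat\lambda_{k+1}+51\big).$$

In particular, the squared risk is always at least $\frac14\operatorname{tail}(10N+51)$. Moreover, any learner, private or not, has squared risk at least $\frac14\operatorname{tail}(n+25)$.

The theorem allows nonlinear features and any fixed public preconditioner. It does not use Assumption 1.

**Theorem 2 (What DP-SGD achieves).** Under Assumption 1, let $h$ be linear of rank at most $k$, and let $n\ge C_0k$ for a suitable constant $C_0$.

(a) For any matrix $B$, put $\Delta^2=\mathbb E|Bh(x)-W^*x|^2$. DP-SGD with the absolute loss and a constant step size has risk
$$O\big(\Delta+\|B\|_F\,G\,\sqrt k/N\big).$$

(b) Let $\sum_is_i^2=1$ and $\alpha\le1/2$. Suppose $h$ has $k$ equal positive variances and some $B$ has $\Delta\le2\alpha$. If $N\ge Ck\log^{3/2}(1/\alpha)$, DP-SGD with decaying step sizes has risk $O(\alpha)$.

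Among linear networks computing a given function, GT minimizes exactly the product $\|B\|_FG$ in (a). Combining the two theorems gives the main result.

**Theorem 3 (Noise tolerance competes with every checkpoint).** Let Assumption 1 hold, with $\sum_is_i^2=1$, $\mu\le1$ and $\alpha\le1/2$. Suppose DP-SGD has risk at most $\alpha$ from *some* checkpoint, using $n\ge1/\mu$ examples. Put $j=\lfloor10n\mu\rfloor+51$. The following hold at the same privacy level.

(a) At every depth there is a $\tau$ such that every GT minimizer yields risk $O(\alpha)$ with $O(\Lambda n)$ examples, where
$$\Lambda=1+\frac{s_1+\cdots+s_{2j}}{\alpha\sqrt j}\le1+\frac{\sqrt2}{\alpha}.$$

(b) There are $k,\gamma,\tau$ such that every HT minimizer yields risk $O(\alpha)$ with $O(n\log^{3/2}(1/\alpha))$ examples.

These overheads are uniform over dimensions, input covariances and task spectra.

## 5 Evaluation

### 5.1 Setup

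This evaluation is analytic. Fix $a>1$ and $g\ge0$, let $d=K\ge200n$, and take

$$x\sim\mathcal N\big(0,\operatorname{diag}(i^{-2g})\big),\qquad W^*=\operatorname{diag}(i^{\,g-a/2}).$$

Then $s_i^2=i^{-a}$. Put $b=a/2+g$. The case $W^*=I$ corresponds to $b=a$. Let $\mu\le1$ and $N\to\infty$.

### 5.2 Effectiveness of Noise Tolerance

**Theorem 4.** With the pre-training parameters and DP-SGD optimally tuned, the squared risk is as follows.

| Checkpoint | Range | Squared risk |
|---|---|---|
| Any | $a>1$ | $\Omega(N^{-(a-1)})$ |
| GT, any depth | $1<a<2$ | $\Theta(N^{-(a-1)})$ |
| WD | $1<a<2,\ b>1$ | $\Theta(N^{-2(a-1)/(1+b)})$ |
| WD, privacy noise removed | $1<a<2,\ b>1$ | $\Theta(n^{-(a-1)})$ |
| GT, any depth | $a>2$ | $\Omega(N^{-4(a-1)/(a+2)})$ |
| HT | $a>1$ | $\tilde O(N^{-(a-1)})$ |

No learner, private or not, does better than $\Omega(n^{-(a-1)})$.

**Observations.** Take $\mu$ constant, $1<a<2$ and $b>1$. From the GT checkpoint, privacy costs only a constant factor. The WD checkpoint is optimal without privacy, but with privacy it needs order $n^{(1+b)/2}$ examples to match what GT does with $n$. This exponent grows without bound with the anisotropy of the inputs.

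For $a>2$, the square root leaves too much variance in the leading features, and GT loses to HT by a polynomial factor.

### 5.3 Impact of Perturbation Magnitude

Let $1<a<2$, and let $r$ be the rank of the GT features. It decreases as $\tau$ grows. Theorem 4 uses $r\asymp N$, so a smaller privacy budget calls for stronger pre-training noise. If $\tau$ is too large, Theorem 1 with $k=r$ gives squared risk $\Omega(r^{-(a-1)})$. Too small a $\tau$ also fails.

**Proposition 5.** If $r\ge C(n+N^{4/(2-a)})$, every run of DP-SGD started at $v=0$ has risk $\Omega(1)$.

Upstream loss is monotone in $\tau$, but downstream risk has an interior optimum. This is the shape observed in [2].

## 6 Discussion

The upper bounds concern linear networks, noiseless labels and global minimizers of the pre-training objectives. We do not prove that DPAdapter's two-batch iteration finds these minimizers. Sharpness-aware minimization is known to track the Hessian trace or the top eigenvalue in certain limits [9].

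The lower bound in terms of $N$ concerns training the head with schedules fixed in advance. It does not cover data-dependent clipping or nonlinear full fine-tuning. For constant $\mu$ this does not affect the optimality claims, because the bound for arbitrary learners then has the same order.

Explicitly projecting and whitening the features would reproduce the HT guarantee. The point of Theorem 3 is that noise tolerance finds such features through the pre-training objective.

## 7 Related Work

**Private Fine-Tuning.** Ganesh et al. [3] construct problems that need public pre-training, and Thaker et al. [4] analyze a shared subspace. Flatness [10] and preconditioning [11] have also been studied as aids to private training. To our knowledge, no earlier result compares a pre-training objective with all possible checkpoints.

**Private Linear Models.** Upper bounds in terms of norm and rank are standard [12, 13]. Theorem 2 combines that analysis with the small-ball method [14] and restarts, as used privately in [15]. The product $\|B\|_FG$ parallels the factorization norms of private query release [16].

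**Dimension Lower Bounds.** Non-private linear methods are limited by the dimension of the space their samples span [17, 18]. Theorem 1 replaces $n$ by $n\mu$ and is sensitive to the feature spectrum. It can therefore separate checkpoints that span the same functions, which a dimension count cannot do.

**Flat Linear Networks.** Nuclear-norm descriptions of flat minima and noise injection appear in [6, 7, 8]. The proof of Lemma 1(a) follows the argument of [6].

## 8 Conclusion

In linear transfer learning, noise tolerance gives a nearly optimal checkpoint for DP-SGD. For power-law tasks, Gaussian tolerance attains the optimal rate when the singular values decay more slowly than $1/i$, and misses it when they decay faster. Worst-case tolerance of the head is optimal up to logarithms for every spectrum.

## Appendix A: Theoretical Results

### A.1 Proof of Lemma 1

If $M=BF\ne0$ has compact singular value decomposition $UDV^\top$, then

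$$\|M\|_*=\langle B^\top U,FV\rangle\le\|B\|_F\|F\|_F. \tag{1}$$

Equality forces $F=FVV^\top$ and $FV\propto B^\top U$. Hence equality implies $F^\top F\propto VDV^\top$.

**(a)** Put $M=W_L\cdots W_1\Sigma^{1/2}$ and

$$P_l=\|W_L\cdots W_{l+1}\|_F,\qquad Q_l=\|W_l\cdots W_1\Sigma^{1/2}\|_F,$$

with $P_L^2=K$ and $Q_0^2=\operatorname{tr}\Sigma$. Then $\mathcal S=\sum_{l=1}^LP_l^2Q_{l-1}^2$. By (1), $P_lQ_l\ge\|M\|_*$ for $0<l<L$. The AM–GM inequality gives

$$\mathcal S\ge H\|M\|_*^\beta,\qquad H=L(K\operatorname{tr}\Sigma)^{1/L},\quad\beta=2-2/L\ge1 .$$

Equality is attained as follows. Take $W_1\propto D^{1/2}V^\top\Sigma^{-1/2}$, $W_L\propto UD^{1/2}$, and middle layers proportional to the identity on $\operatorname{rank}M$ coordinates. Choose the scalars, with product one, to equalize the $L$ terms.

So $M$ minimizes the strictly convex function $\|M-M^*\|_F^2+\tau^2H\|M\|_*^\beta$. Its optimality condition says that $M$ is obtained by soft-thresholding the singular values of $M^*$ at

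$$\zeta=\tfrac12\tau^2H\beta\|M\|_*^{\beta-1}.$$

Solving for $\tau$ shows that every $\zeta\in(0,s_1)$ occurs. If $M\neq0$, equality in (1) at $l=L-1$ gives the remaining claims. The case $M=0$ occurs only for $L=2$, and then the features vanish.

**(b)** Let $F=A\Sigma^{1/2}$ have singular values $\phi_i$ and right singular vectors $e_i$, for $i\le k$. Put $\nu=\tau^2\operatorname{tr}\Sigma$. The two penalties are $\gamma^2\phi_1^2$ and $\nu\|B\|_F^2$. Minimizing over $B$ leaves

$$\|M^*\|_F^2-\sum_{i\le k}|M^*e_i|^2\frac{\phi_i^2}{\phi_i^2+\nu}+\gamma^2\phi_1^2 .$$

Fix $\phi_1>0$. By Ky Fan's principle and $s_k>0$, this is minimal exactly when all $\phi_i=\phi_1$ and the $e_i$ span a top-$k$ singular subspace of $M^*$. The condition $\gamma^2\nu<\sum_{i\le k}s_i^2$ makes the optimal $\phi_1$ positive.

**(c)** By (1), $W=BA$ minimizes $\|(W-W^*)\Sigma^{1/2}\|_F^2+2\omega\|W\|_*$, and $A^\top A=(W^\top W)^{1/2}$. This function is strictly convex and invariant under conjugation by diagonal sign matrices. Its minimizer is therefore diagonal, with $W_{ii}=(W^*_{ii}-\omega/\Sigma_{ii})_+$. The feature variances are $W_{ii}\Sigma_{ii}$. ∎

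### A.2 Proof of Theorem 1

**Lemma A.1.** Let $U$ be a matrix with $n$ columns $u_j$, each of norm at most one. Let $e\in\{0,1\}^n$ have independent Bernoulli$(q)$ entries. Then

$$\mathrm{KL}(Ue+\sigma Z\,\|\,\sigma Z)\le\frac n2\|U\|_{\rm op}^2\log\!\big(1+q^2(e^{1/\sigma^2}-1)\big).$$

*Proof.* Let $X_s=sUe+\mathcal W_s$ for $0\le s\le S=\sigma^{-2}$, where $\mathcal W$ is an independent Brownian motion. Then $X_S/S$ has the law of $Ue+\sigma Z$. Put $m(s)=\mathbb E[e\mid X_{\le s}]$. By the innovation form of Girsanov's theorem [19], the divergence of the path $X$ from Brownian motion equals

$$\frac12\int_0^S\mathbb E|Um(s)|^2\,ds\le\frac12\|U\|_{\rm op}^2\sum_j\int_0^S\mathbb E\,m_j(s)^2\,ds .$$

Conditioning also on $e_{-j}$ can only increase $\mathbb E\,m_j^2$. The posterior probability of $e_j=1$ then becomes $\psi(\mathcal R)$, where

$$\psi(z)=\frac{qz}{1-q+qz}$$

and $\mathcal R$ is the likelihood ratio for a drift $u_j$. It satisfies $\mathbb E[\mathcal R\mid e_j=1]=e^{s|u_j|^2}\le e^s$. Since $\psi$ is concave and nondecreasing,

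$$\mathbb E\,m_j(s)^2\le\mathbb E\,\psi(\mathcal R)^2=\mathbb E[e_j\psi(\mathcal R)]\le q\,\psi(e^s).$$

Finally,

$$\int_0^Sq\,\psi(e^s)\,ds=q\log\big(1+q(e^S-1)\big)\le\log\big(1+q^2(e^S-1)\big),$$

by concavity of the logarithm. Data processing completes the proof. ∎

**Lemma A.2.** Let $\xi$ be a Gaussian vector of finite rank in a Hilbert space, with covariance eigenvalues $\rho_1\ge\rho_2\ge\cdots$. For every fixed $z$ and integer $m\ge1$,

$$\Pr\Big(\|\xi-z\|^2<\tfrac14\sum_{i>m}\rho_i\Big)\le e^{-m/5}.$$

*Proof.* Let $T=\sum_{i>m}\rho_i$, which we may assume positive. Apply Markov's inequality to $\exp(-m\|\xi-z\|^2/2T)$, whose mean is largest at $z=\mathbb E\xi$. The probability is at most

$$e^{m/8}\prod_i(1+m\rho_i/T)^{-1/2}.$$

If $\rho_m\ge T/m$, the first $m$ terms show that $\prod_i(1+m\rho_i/T)\ge2^m$. Otherwise the remaining terms show the same, because $1+u\ge2^u$ on $[0,1]$. In both cases the bound is at most $e^{m/8}2^{-m/2}\le e^{-m/5}$. ∎

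*Proof of Theorem 1.* Condition on the inputs, which are independent of $c$. Let $P$ project onto the orthogonal complement of the top $k$ eigenvectors of $\frac1n\sum_j\tilde h_j\tilde h_j^\top$.

Given $c$ and all earlier releases, the $j$th clipped gradient is $a_j\tilde h_j$ for a known scalar with $|a_j|\le1$. The matrix with columns $a_jP\tilde h_j$ has squared operator norm at most $n\hat\lambda_{k+1}$.

Let $\mathbb Q$ be the law of the pure noise sequence $(\sigma_tPZ_t)_t$. Lemma A.1, the chain rule and convexity of divergence give, for every $c$,

$$\mathrm{KL}\big(\mathrm{law}((PY_t)_t\mid c)\,\|\,\mathbb Q\big)\le I:=\tfrac12N^2\hat\lambda_{k+1}. \tag{2}$$

Convexity is used to pass from conditioning on all earlier releases to conditioning on their projections.

The function $\langle(I_p-P)v,h\rangle$ lies in a space of dimension at most $k$, determined by the inputs. Let $\Pi$ project onto its orthogonal complement in $L^2$. Then

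$$\|\hat f-f_c\|\ge\|\Pi f_c-\Pi\langle Pv,h\rangle\|,$$

and $Pv$ is a function of $(PY_t)_t$ alone. The Gaussian $\Pi f_c$ is obtained from $f_c$ by a perturbation of rank at most $k$. Its $i$th covariance eigenvalue is therefore at least $s_{i+k}^2$.

Put $m=\lceil50I\rceil+50$. Let $\mathcal E$ be the event

$$\|\Pi f_c-\Pi\langle Pv,h\rangle\|^2<\tfrac14\operatorname{tail}(k+m).$$

If $(PY_t)_t$ were drawn from $\mathbb Q$ independently of $c$, Lemma A.2 would bound its probability by $e^{-m/5}$. By (2) and data processing for the indicator of $\mathcal E$, its actual probability satisfies

$$\Pr(\mathcal E)\le\frac{I+\log2}{m/5}\le0.1 .$$

This proves the first claim. For the second, take $k=\lfloor5N\rfloor$ and use $\hat\lambda_{k+1}\le1/(k+1)$.

For an arbitrary learner, the labels impose at most $n$ linear constraints on $c$. The posterior of $f_c$ is Gaussian, with $i$th covariance eigenvalue at least $s_{i+n}^2$. Apply Lemma A.2 with $m=25$. ∎

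### A.3 Proof of Theorem 2

Components of $v$ outside the range of $h$ affect neither gradients nor predictions, so we work within that range. Use full batches, the absolute loss and clipping threshold $G$. The average clipped gradient is a subgradient of the convex, $G$-Lipschitz function

$$\hat F(v)=\frac1n\sum_j\pi_j\,|\langle v,h(x_j)\rangle-y_j|,\qquad\pi_j=\min\Big(1,\frac G{|h(x_j)|}\Big).$$

**Optimization.** Run $T\ge N^2/k$ steps with $\sigma_t^2=T/\mu^2$. The noisy subgradient $(G/n)Y_t$ has second moment at most $2G^2kT/N^2$. For $R>0$, choose the step size $\eta$ so that $\eta T=RN/(G\sqrt k)$. Summing the usual recursion for $|v_t-u|^2$ shows that the averaged iterate $\bar v$ satisfies

$$\mathbb E\hat F(\bar v)-\hat F(u)\le\Big(1+\frac{|v_0-u|^2}{2R^2}\Big)\frac{RG\sqrt k}{N}\quad\text{for all }u. \tag{3}$$

The expectation is over the privacy noise only.

**From the sample to the population.** Let $\|\langle u,h\rangle\|=1$. By Paley–Zygmund, $|\langle u,h\rangle|\ge1/2$ with probability at least $p_0=9/(16\kappa)$. By Markov, $|h|\le G\sqrt{2/p_0}$ except with probability $p_0/2$.

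The intersections of these two events, as $u$ varies, form a class of VC dimension $O(k)$. If $n\ge C_0k$, then with probability $0.99$ each of them contains at least a $p_0/4$ fraction of the sample. On those examples $\pi_j\ge\sqrt{p_0/2}$. Thus there is $c_0=c_0(\kappa)>0$ such that, for all $v,v'$,

$$c_0\|\langle v-v',h\rangle\|\le\frac1n\sum_j\pi_j|\langle v-v',h(x_j)\rangle|\le\hat F(v)+\hat F(v'). \tag{4}$$

**(a)** Put $v^\circ=B^\top c$. Then

$$\mathbb E|v^\circ|^2=\|B\|_F^2,\qquad\mathbb E\|\langle v^\circ,h\rangle-f_c\|^2=\Delta^2,\qquad\mathbb E\hat F(v^\circ)\le\Delta .$$

Apply (3) with $v_0=0$, $u=v^\circ$ and $R=\|B\|_F$, and average over the task and sample:

$$\mathbb E\hat F(\bar v)\le\Delta+\tfrac32\|B\|_FG\sqrt k/N .$$

Markov's inequality, (4) and the triangle inequality give the claimed error with probability at least $3/4$.

**(b)** Rescale so that $\mathbb Ehh^\top=I_k$ and $G=\sqrt k$. Take $B$ to be the least-squares head, so that $\|B\|_F\le1$ and $\Delta\le2\alpha$. With probability at least $0.96$, (4) holds and

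$$|v^\circ|\le10,\qquad\hat F(v^\circ)\le200\alpha,\qquad\|\langle v^\circ,h\rangle-f_c\|\le20\alpha .$$

Condition on this event, and let $\hat v$ minimize $\hat F$. By (4), $|\hat v-v^\circ|\le400\alpha/c_0$.

Run $J=\lceil\log_2(1/\alpha)\rceil$ phases, each with budget $\mu/\sqrt J$. Phase $i$ starts from the preceding average $v^{(i)}$, with $v^{(0)}=0$, and uses $R_i=C_12^{-i}$. For a large constant $C_1$, we have $|v^{(0)}-\hat v|\le R_0$.

Suppose $|v^{(i)}-\hat v|\le R_i$. By (3) and Markov's inequality, except with probability $1/(10J)$,

$$\hat F(v^{(i+1)})-\hat F(\hat v)\le15J^{3/2}R_ik/N .$$

Then (4) gives

$$c_0|v^{(i+1)}-\hat v|\le400\alpha+15J^{3/2}R_ik/N\le c_0R_{i+1},$$

provided $C_1\ge1600/c_0$ and $N\ge60J^{3/2}k/c_0$. By induction, the final error is $O(\alpha)$ with probability at least $0.86$. ∎

### A.4 Proof of Theorem 3

Theorem 1 gives $\operatorname{tail}(j)\le4\alpha^2$. Also $j\le61n\mu$.

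**(a)** Choose $\zeta=s_{2j+1}$. By Lemma 1(a), the features have rank at most $2j$, and

$$\Delta^2\le2j\zeta^2+\operatorname{tail}(2j)\le2\operatorname{tail}(j)\le8\alpha^2,\qquad\|W_L\|_FG\le\sum_{i\le2j}s_i .$$

Use $n'=\lceil Cj\Lambda/\mu\rceil=O(\Lambda n)$ examples. Since $\mu\le1$, we have $n'\ge2C_0j$. Theorem 2(a) gives risk $O(\alpha)$. The bound on $\Lambda$ follows from Cauchy–Schwarz.

There are two boundary cases. If $s_{2j+1}=0$, take $\zeta>0$ small enough that $\Delta\le\alpha$. If $s_{2j+1}=s_1$, then $\operatorname{tail}(j)\ge1/2$. In that case $\alpha\ge1/3$, and the zero head already has risk $O(\alpha)$.

**(b)** Take $k=\min(j,\operatorname{rank}W^*)$ and apply Lemma 1(b) and Theorem 2(b). ∎

### A.5 Proofs of Theorem 4 and Proposition 5

Throughout the range used below, $\operatorname{tail}(u)\asymp u^{1-a}$. The bounds for arbitrary checkpoints and arbitrary learners follow from Theorem 1.

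**GT for $a<2$.** Take $\zeta=s_{2j+1}$, with $j$ a small constant multiple of $N$. As in A.4, $\Delta=O(j^{(1-a)/2})$ and $\|W_L\|_FG=O(j^{1-a/2})$. Theorem 2(a) gives risk $O(N^{(1-a)/2})$.

**HT.** Apply Lemma 1(b) and Theorem 2(b), after a constant rescaling of $W^*$, with $k$ a small constant multiple of $N/\log^{3/2}N$.

**Lower bounds for WD and for GT with $a>2$.** In both cases the proof of Lemma 1 shows that, up to an isometry, the features are $(\sqrt{\lambda_i}z_i)_i$. Here the $z_i$ are independent standard Gaussians, and

$$\lambda_i\propto(i^{-\beta}-\zeta)_+$$

for some $\zeta\ge0$. The exponent is $\beta=b>1$ for WD and $\beta=a/2>1$ for GT.

If $\lambda_3=0$, Theorem 1 with $k=2$ gives risk $\Omega(1)$. Otherwise $\lambda_i/\lambda_3\le(3/i)^\beta$ for $i\ge3$. Since $\mathbb E[1/\chi_3^2]=1$, for $k\ge3$ we get

$$\mathbb E\,\frac{\sum_{i>k}\lambda_iz_i^2}{\sum_i\lambda_iz_i^2}\le\frac{\sum_{i>k}\lambda_i}{\lambda_3}=O(k^{1-\beta}).$$

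The left side is the expected trace of $\frac1n\sum_j\tilde h_j\tilde h_j^\top$ after its first $k$ coordinates are deleted. By interlacing, $k\hat\lambda_{2k}$ is at most that trace. Hence $\hat\lambda_{2k}=O(k^{-\beta})$ with probability $0.9$.

Take $k=\lceil N^{2/(1+\beta)}\rceil$ and apply Theorem 1 with index $2k-1$. With probability at least $0.8$, the squared error is $\Omega(N^{-2(a-1)/(1+\beta)})$, uniformly in $\zeta$.

**Upper bounds for WD.** Choose $\omega=(2k)^{-b}$. The features have rank below $2k$, satisfy $G=O(1)$, and have $\lambda_i\asymp i^{-b}$ for $i\le k$. The head that fits the first $k$ tasks exactly has

$$\Delta^2\asymp k^{1-a},\qquad\|B\|_F^2=\sum_{i\le k}s_i^2/\lambda_i\asymp k^{1-a+b}.$$

For $n\ge2C_0k$, Theorem 2(a) gives risk

$$O\Big(k^{(1-a)/2}\big(1+k^{(1+b)/2}/N\big)\Big).$$

Under privacy, take $k\asymp N^{2/(1+b)}$. Without privacy noise, take $k$ a small constant multiple of $n$ and run enough steps to make the optimization term negligible. This proves Theorem 4. ∎

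*Proof of Proposition 5.* Here $G^2/\lambda_1\asymp r^{1-a/2}$. The assumption on $r$ therefore gives

$$G^2\ge N^2\lambda_1,\qquad\sum_{i>n+25}\lambda_i\ge G^2/2 .$$

Write the output as $v=\sum_t\beta_tY_t=v_{\rm sig}+\varsigma Z$. Here $v_{\rm sig}$ collects the clipped gradients, $Z$ is standard Gaussian, and $\varsigma^2=\sum_t\beta_t^2\sigma_t^2$. For $\mu\le1$ we have $\sum_tq_t^2/\sigma_t^2\le2\mu^2$. By Cauchy–Schwarz,

$$\mathbb E|v_{\rm sig}|\le n\sum_t|\beta_t|q_t\le\sqrt2\,\varsigma N .$$

Thus $\mathbb E\|\hat f\|\le\sqrt{2\lambda_1}\,\varsigma N+\varsigma G\le2.5\,\varsigma G$. With probability $0.9$, $\|\hat f\|\le25\,\varsigma G$.

Given the inputs, the component of $Z$ orthogonal to the $n$ training features never affects a gradient. It is independent of the task and of the other component of $v$. The function it adds to $\hat f$ is Gaussian, with $i$th covariance eigenvalue at least $\varsigma^2\lambda_{i+n}$. Lemma A.2 with $m=25$ gives $\|\hat f-f_c\|\ge\varsigma G/3$ with probability $0.99$.

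On both events, $\|f_c\|\le\|\hat f\|+\|\hat f-f_c\|\le76\|\hat f-f_c\|$. Since $\|f_c\|\ge|c_1|\ge0.1$ with probability at least $0.9$, the risk is $\Omega(1)$. ∎
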